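\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xbf}{\mathbf{X}}
\newcommand{\gbf}{\mathbf{G}}
\newcommand{\thbf}{\boldsymbol{\theta}}
\newcommand{\shat}{\widehat{\sigma}}
\newcommand{\mhat}{\widehat{\mathbf{m}}}

\begin{document}

\title{Distributed Stochastic Gradient Descent with Strategic Agents and Unknown Gradient Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server trains a model by distributed stochastic gradient descent and pays self-interested agents for their gradients. Every agent privately picks a costly minibatch size, and the server sees only the resulting average. Akbay and Tepedelenlioglu showed that a server who knows the exact variance of the gradient noise can make a requested size a Nash equilibrium while paying only the agents' costs. We obtain both guarantees, exactly, without knowing the variance. For any requested size of at least four and any noise with a finite moment of a given order $p>2$, eight agents suffice if the server has a positive lower bound on the variance, however crude. Ten agents suffice without such a bound, under an integrability condition that holds, for example, for bounded densities in dimension above ten. The cost function may be arbitrary, and the total payment is deterministic. The condition $p>2$ is sharp for the eight-agent result. When only second moments are available, we determine the required number of agents within a factor of two, and it tends to infinity with the uncertainty about the variance.
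\end{abstract}

\section{Introduction}

In federated learning (FL), a \textit{server} fits a model with the help of \textit{agents} who keep their data and transmit only gradients.\footnote{As in \cite{AT22}, the server is ``she'' and an agent is ``he''.} A gradient computed from a large minibatch is more accurate, but it also costs more to produce. Since the server cannot see how many samples went into a gradient, a flat fee invites every agent to use a single sample.

Akbay and Tepedelenlioglu \cite{AT22} addressed this problem by charging each agent for the squared distance between his gradient and the average of the others. Their main theorem states that the requested minibatch size $\nu$ is then a Nash equilibrium, at which each expected reward equals the agent's cost. The charge must be calibrated to the variance $\sigma^2$ of a single-sample gradient, which depends on the unknown data distribution and changes during training. They suggested substituting an estimate of $\sigma^2$ and left the analysis open.

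We show that this substitution fails even for Gaussian noise, and we give a different mechanism that succeeds. Its penalty has mean zero at the requested size and positive mean at every other size, \textit{smaller or larger}. Such a penalty needs no calibration, because multiplying it by too large a number does not disturb the equilibrium. Our results are as follows.
\begin{itemize}
\item If $\nu\ge4$ and the noise has a finite moment of order $p>2$, both conclusions of \cite{AT22} hold without knowledge of $\sigma^2$ (Theorem~\ref{Thm:Main}). The server needs either eight agents and a positive lower bound on $\sigma^2$, or ten agents and the finiteness of a negative moment. These numbers do not depend on $\nu$, on $p$, or on the size of any moment. The cost need not be convex, and the total budget is met for every realization of the data.
\item If only finite variance is assumed and $\sigma^2$ is known to lie in an interval, the number of agents required is between $J$ and $2J$ for an explicit integer $J$ (Theorem~\ref{Thm:Var}). For a short interval $J=1$, which recovers the guarantees of \cite{AT22}. For an unbounded interval no number of agents is enough.
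\end{itemize}

\subsection{Related Work}

Cai, Daskalakis and Papadimitriou \cite{Cai15} use quadratic peer comparisons to induce prescribed efforts at zero surplus, given the map from effort to variance. The mechanisms of \cite{Chen23,Chen25} induce the collection and truthful submission of normal samples with known variance. Payments that discourage the distortion of updates are studied in \cite{Dorner23,ChenWang26}. Clinton et al.\ \cite{Clinton25} allow general distributions and agents who submit raw data. Truthful submission is an exact equilibrium of their Bayesian mechanism and an approximate one of their prior-agnostic mechanism. Hu, Wainwright and Bates \cite{Hu26} buy data of unknown but exogenous quality and obtain an approximate equilibrium for large samples. Several of these works let agents falsify their reports, which neither \cite{AT22} nor the present paper does.

Our closest predecessor is \cite{AT22}, whose model we keep. We know of no earlier mechanism that attains its exact guarantees over a nonparametric class with unknown variance. Several of our tools are borrowed. Paying for relative performance out of a fixed total goes back to tournaments \cite{Lazear81}. Paying an unbiased estimate of a polynomial in the unknown distribution is the idea behind Kong's peer prediction mechanism \cite{Kong20}; see also \cite{Aznag26}. Chebyshev polynomials are combined with unbiased estimation in \cite{WuYang19}. Our lower bound uses rare, large observations in the manner of Bahadur and Savage \cite{Bahadur56}, and Lemma~\ref{Lemma:Expansion} splits a moment into the two contributions familiar from Rosenthal's inequality \cite{Rosenthal70}.

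\subsection{Notational Conventions}

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\Var[\xbf]=\E\|\xbf-\E\xbf\|^2$. For scalars $x_1,x_2,\dots$ we abbreviate $x_{ij}=x_i-x_j$, and likewise $X_{ij}=X_i-X_j$. Divided differences are written $f[a,b]=(f(a)-f(b))/(a-b)$ and $f[a,b,c]=(f[a,b]-f[b,c])/(a-c)$. The Chebyshev polynomial of the first kind of degree $j$ is $T_j$.

\section{System Model}

We recall the model of \cite{AT22}. The server minimizes $\E[\ell(\thbf;\mathbf Z)]$ over $\thbf\in\R^d$ with the help of agents $\mathcal K=\{1,\dots,K\}$. In round $t$ she announces the iterate $\thbf_{t-1}$ and a requested size $\nu\in\{1,\dots,n\}$. Rewards are settled round by round, so we condition on $\thbf_{t-1}$ and drop the index $t$. Let $P$ be the law of the single-sample gradient
\begin{equation*}
\gbf=\nabla_{\thbf}\ell(\thbf_{t-1};\mathbf Z),\qquad \sigma^2=\Var[\gbf]<\infty .
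\end{equation*}
Every law with finite variance can occur, as the loss $\ell(\thbf;\mathbf z)=\frac12\|\thbf-\mathbf z\|^2$ shows.

Agent $k$ privately selects $S_k\in\{0,\dots,n\}$. If $S_k\ge1$, he sends the average $\xbf_k$ of $S_k$ independent copies of $\gbf$, drawn independently of the other agents. If $S_k=0$, he abstains and sends $\bot$. The server takes a descent step along the mean of the gradients she receives.

The agent bears a cost $h(S_k)\ge0$, where $h(0)=0$. The following assumption is made throughout \cite{AT22}. Theorem~\ref{Thm:Main} does not need it.

\begin{assumption}\label{As:Cost}
The cost $h$ is strictly increasing on $[0,\infty)$, and convex and twice differentiable on $(0,\infty)$.
\end{assumption}

\section{Problem Formulation}\label{Sec:Problem}

A \textit{reward mechanism} consists of real Borel functions $R_k(\xbf_1,\dots,\xbf_K)$, with $R_k=0$ when $\xbf_k=\bot$. As in \cite{AT22}, rewards may be negative and each agent maximizes expected reward minus cost. Write
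\begin{equation*}
r_k(s)=\E\left[R_k \mid S_k=s,\ S_j=\nu \text{ for all } j\neq k\right].
\end{equation*}

\begin{definition}
A mechanism has a \textit{\textbf{cooperative equilibrium}} at $P$ if, for all $k$ and $s\in\{0,\dots,n\}$, the expectation $r_k(s)$ exists, is finite, and satisfies
\begin{equation*}
r_k(s)-h(s)\le r_k(\nu)-h(\nu).
\end{equation*}
It is \textit{\textbf{budget balanced}} at $P$ if $r_k(\nu)=h(\nu)$ for all $k$.
\end{definition}

Under Assumption~\ref{As:Cost}, \cite[Theorem~1]{AT22} establishes both properties for
\begin{equation}\label{Eq:Old}
R_k=h(\nu)+h'(\nu)\Big(\frac{\nu K}{K-1}-\frac{\nu^2}{\sigma^2}\|\xbf_k-\mhat_{-k}\|^2\Big),
\end{equation}
where $\mhat_{-k}$ is the mean of the other gradients. We seek one mechanism that has both properties simultaneously at laws with different variances. Then neither the server nor the agents need to know which of these laws is the true one.

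Two observations show what stands in the way. For a set $I$ of at least two agents, with mean gradient $\mhat_I$, let
\begin{equation}\label{Eq:VarEst}
\shat_I^2=\frac{\nu}{|I|-1}\sum\nolimits_{i\in I}\|\xbf_i-\mhat_I\|^2 .
\end{equation}
This is unbiased for $\sigma^2$ when the agents in $I$ cooperate. The proposal of \cite{AT22} is to use it in \eqref{Eq:Old} with $I=\mathcal K\setminus\{k\}$. If $P$ is Gaussian with $\sigma>0$, then $\shat_I^2$ is nonconstant and independent of $\xbf_k-\mhat_{-k}$. Jensen's inequality gives
\begin{equation*}
r_k(\nu)-h(\nu)=h'(\nu)\frac{\nu K}{K-1}\left(1-\sigma^2\,\E[\shat_I^{-2}]\right)<0 .
\end{equation*}
Thus, for every $K\ge3$, the modified mechanism is not budget balanced and the agents prefer to abstain.

Second, nearly constant gradients must be excluded in some way. Let $\nu\ge2$ and $h(\nu)>h(1)$, and let $P$ be Bernoulli with parameter $\eta$. For any fixed mechanism, both $r_k(1)$ and $r_k(\nu)$ tend to $R_k(0,\dots,0)$ as $\eta\to0$. Hence there is no cooperative equilibrium for small $\eta$.

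\section{Reward Mechanism Design}

\subsection{Noise with More Than Two Moments}

For $\nu=1$ and increasing costs, the flat reward $h(1)$ has both properties, so let $\nu\ge2$. Put $\lambda=2\nu/(2\nu+1)$. Given an even function $F$ and a number $\mu$, define a function of six real variables by
\begin{equation}\label{Eq:q}
q_{F,\mu}=\tfrac12x_{56}^2\big[F(x_{13})-F(x_{23})\big]-(x_1^2-x_2^2)\,H,
\end{equation}
where
\begin{equation*}
H=\frac{F(x_{56})-F(\lambda x_{56})/\lambda}{2(1-\lambda)}-\frac{3\mu}{4}(2\lambda^2+\lambda-1)x_{34}^2x_{56}^2 .
\end{equation*}
Fix $p\in(2,4]$ and let $\alpha=(4-p)/2$. For $\tau>0$, set
\begin{equation}\label{Eq:F}
F_\tau(x)=x^4\int_0^1\frac{6u(1-u)}{(\tau^2+u^2x^2)^{\alpha}}\,du .
\end{equation}
Two more variables select the scale $\tau$:
\begin{equation}\label{Eq:Q}
Q(x_1,\dots,x_8)=\tau^p\,q_{F_\tau,\,\tau^{p-4}},\qquad \tau=C|x_{78}| .
\end{equation}
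Here $Q=0$ if $\tau=0$, and $C>1$ is defined by $C^{2p-4}=(10\nu)^{25}/(p-2)$. We have not tried to optimize this constant. Note that $Q$ changes sign when $x_1$ and $x_2$ are exchanged.

Suppose that all $K\ge8$ agents participate. For $k\neq j$, let $i_1<\dots<i_6$ be the six smallest indices outside $\{k,j\}$. With $X^{(l)}$ denoting the $l$th coordinate of $\xbf$, put
\begin{equation}\label{Eq:Qkj}
Q_{kj}=d^{\,p}\sum_{l=1}^d Q\big(X_k^{(l)},X_j^{(l)},X_{i_1}^{(l)},\dots,X_{i_6}^{(l)}\big).
\end{equation}
Let $\shat_{kj}^2$ be the estimate \eqref{Eq:VarEst} formed from the agents who do not appear in \eqref{Eq:Qkj}, or $0$ if there are fewer than two of them. For a parameter $\epsilon\ge0$, the proposed reward is
\begin{equation}\label{Eq:Reward}
R_k=h(\nu)-\frac{2^{p+1}h(\nu)}{K-1}\sum_{j\ne k}\frac{Q_{kj}}{(\epsilon+\shat_{kj}^2)^{p+1}} .
\end{equation}
A summand with zero denominator is read as zero. If some agents abstain, the rule is applied to the participants, and nothing is paid if they are too few to form $Q_{kj}$. This case does not affect the analysis.

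To see the idea, view the moments of an agent's noise as functions of $a=1/S_k$. The second moment is linear in $a$. A penalty based on it always favors more samples, so its weight must be matched to the marginal cost. The fourth moment is curved in $a$. We subtract from it the chord through the points
\begin{equation*}
b=\frac1\nu\qquad\text{and}\qquad c=\lambda b=\frac1{\nu+1/2}.
\end{equation*}
A strictly convex function lies above its chord outside $[c,b]$, and $b$ is the only reciprocal of an integer in that interval. The slope of the chord depends on $P$, but it can be recovered from cooperative peers alone. That is the role of $H$.

In the next two lemmas, $X_1,\dots,X_8$ are independent averages of i.i.d.\ copies of a real random variable $G$ with variance $v$. The average $X_1$ uses $s\ge1$ samples and the others use $\nu$ samples each. We write $a=1/s$ and $\gamma=a+b+c$.

\begin{lemma}\label{Lemma:Quartic}
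If $G$ has a finite fourth central moment $m_4$, then
\begin{equation*}
\E[q_{x^4,1}]=vb\,(a-b)(a-c)\big[\gamma m_4+3(1-\gamma)v^2\big].
\end{equation*}
\end{lemma}

If $\nu\ge4$, then $\gamma\le53/36$. Since $m_4\ge v^2$, the bracket is then at least $v^2/18$. For heavier tails we replace $x^4$ by $F_\tau$, which is quartic below the scale $\tau$ and grows like $|x|^p$ above it. The identity becomes approximate, and the error is harmless once $\tau$ is much larger than $\sqrt v$. The server cannot ensure this, since two peers may nearly agree with high probability. The factor $\tau^p$ in \eqref{Eq:Q} makes such outcomes contribute little to the mean.

\begin{lemma}\label{Lemma:Key}
Let $\nu\ge4$ and $\E|G|^p<\infty$. Then $Q(X_1,\dots,X_8)$ is integrable. Its mean is $0$ if $s=\nu$, and at least $v^{p+1}$ if $s\neq\nu$.
\end{lemma}

All proofs are given in the appendices. By Jensen's inequality, division by an independent variance estimate errs towards a heavier penalty. This bias defeats the plug-in version of \eqref{Eq:Old}, but for \eqref{Eq:Reward} it only strengthens the incentive.

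\begin{theorem}\label{Thm:Main}
Let $2<p\le4$, $\nu\ge4$ and $\E\|\gbf\|^p<\infty$. Suppose that either
\begin{itemize}
\item[(a)] $K\ge8$ and $0<\epsilon\le\sigma^2$, or
\item[(b)] $K\ge10$, $\epsilon=0$, and $\E[\shat_{kj}^{-2p-2}]<\infty$ when all agents cooperate.
\end{itemize}
Then, under the mechanism \eqref{Eq:Reward}, every agent $k$ has
\begin{equation}\label{Eq:Forcing}
r_k(\nu)=h(\nu)\quad\text{and}\quad r_k(s)\le0\ \text{ for all } s\ne\nu .
\end{equation}
Hence the mechanism has a cooperative equilibrium and is budget balanced, for every nonnegative cost function. Moreover, $\sum_kR_k=Kh(\nu)$ whenever all agents participate.
\end{theorem}

By \eqref{Eq:Forcing}, a unilateral deviation is deterred at least as strongly as if the server could count the samples and withhold payment. She uses only the numbers $p$, $\epsilon$ and $h(\nu)$. In case (b) she needs no information about the scale of the noise, and the value of the negative moment is irrelevant. With four moments, a simpler mechanism works with fewer agents.

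\begin{corollary}\label{Cor}
Let $\E\|\gbf\|^4<\infty$. Suppose that $\nu\ge4$, or that $\nu\in\{2,3\}$ and every nonconstant coordinate of $\gbf$ has kurtosis $m_4/v^2\ge3/2$. Replace $Q$ by the six-variable polynomial $108\nu^5q_{x^4,1}$, and replace $p$ by $2$ in \eqref{Eq:Qkj}, \eqref{Eq:Reward} and (b). Then the conclusions of Theorem~\ref{Thm:Main} hold with $K\ge6$ in (a) and $K\ge8$ in (b).
\end{corollary}

\subsection{Noise with Only Two Moments}

Suppose now that the server knows only that $\sigma^2\in[v_0,v_1]$, where $0<v_0<v_1<\infty$. Under Assumption~\ref{As:Cost}, the numbers
\begin{align*}
\beta_-&=\nu(\nu-1)\,[h(\nu)-h(\nu-1)],\\
\beta_+&=\nu(\nu+1)\,[h(\nu+1)-h(\nu)]
\end{align*}
satisfy $0<\beta_-<\beta_+$. Let $J$ be the least positive integer with
\begin{equation}\label{Eq:J}
T_J\Big(\frac{v_1+v_0}{v_1-v_0}\Big)\ge\frac{\beta_++\beta_-}{\beta_+-\beta_-}.
\end{equation}

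\begin{theorem}\label{Thm:Var}
Let Assumption~\ref{As:Cost} hold and let $\nu\ge2$.
\begin{itemize}
\item[(a)] If $K\ge2J$, there is a mechanism that has a cooperative equilibrium and is budget balanced at every $P$ with $\sigma^2\in[v_0,v_1]$. It pays $Kh(\nu)$ in total whenever all agents participate.
\item[(b)] If $K<J$ and $\nu<n$, no mechanism has a cooperative equilibrium at every such $P$, whatever its budget.
\end{itemize}
\end{theorem}

We have $J=1$ exactly when $v_1/v_0\le\beta_+/\beta_-$. In that case two agents suffice, so the guarantees of \cite{AT22} hold with only approximate knowledge of $\sigma^2$. On the other hand, $J\to\infty$ as $v_1\to\infty$, because $T_j(1)=1$ for all $j$. Therefore, under Assumption~\ref{As:Cost} and for $1<\nu<n$, no mechanism with any number of agents serves all finite-variance laws with $\sigma^2\ge\epsilon$. In particular, the hypothesis $p>2$ in Theorem~\ref{Thm:Main}(a) cannot be relaxed to $p=2$.

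\section{Examples}

We first check condition (b) of Theorem~\ref{Thm:Main} when $\gbf$ has a bounded density. The estimate $\shat_{kj}^2$ is a positive definite quadratic form in $K-9$ differences of gradients, which have a bounded joint density on $\R^{d(K-9)}$. So (b) holds as soon as $d(K-9)>2p+2$. Ten agents suffice if $d\ge11$, and twenty suffice in every dimension.

Next consider the linear regression problem simulated in \cite{AT22}. It has standard Gaussian features and label noise, squared loss, $K=10$, $d=100$, $\nu=8$, and $h(s)=s+1$ for $s>0$. Let $\thbf^*$ be the true parameter. Project the difference of two cooperative gradients on a $(d-1)$-dimensional subspace orthogonal to $\thbf_{t-1}-\thbf^*$. The projected features are independent of the Gaussian residuals. Hence the norm of the projection is a positive multiple of a product of independent $\chi_{16}$ and $\chi_{99}$ variables, and it has finite negative moments of all orders below $16$. Since $2p+2\le10$, Theorem~\ref{Thm:Main}(b) applies at every iterate. One fixed reward rule thus serves the entire training run.

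Finally, for this cost and general $\nu$, the right side of \eqref{Eq:J} equals $\nu$. With $\rho=v_1/v_0$,
\begin{equation*}
J=\left\lceil \operatorname{arccosh}(\nu)\Big/\ln\frac{\sqrt\rho+1}{\sqrt\rho-1}\right\rceil .
\end{equation*}
Under second moments alone, $\Theta(\sqrt\rho\,\ln\nu)$ agents are therefore necessary and sufficient for $\rho\ge2$ and $1<\nu<n$. For $\nu=8<n$, ten agents can handle $\rho=13$ but not $\rho=54$. Given a moment of order $p>2$, eight agents handle $\rho=\infty$.

\section{Conclusion}

Exact cooperation and exact budget balance do not require the server to know the gradient variance. A penalty for deviations in both directions achieves them with a constant number of agents once the noise has slightly more than two moments. With exactly two moments, the number of agents must grow with the uncertainty about the variance.

Some questions remain. The sizes $\nu\in\{2,3\}$ are covered only by Corollary~\ref{Cor} and Theorem~\ref{Thm:Var}. We do not claim that eight agents is the minimum or that the cooperative equilibrium is unique. Although the total payment is fixed, individual rewards can be negative and very widely dispersed, so risk neutrality is essential. Controlling this dispersion, and allowing agents to falsify their gradients, are natural next steps.

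\newpage
\onecolumn
\appendices
\numberwithin{equation}{section}

\section{Proof of Lemma~\ref{Lemma:Quartic}}

\begin{proof}
Let $\kappa=m_4-3v^2$ be the fourth cumulant of $G$. Cumulants add over independent summands, so
\begin{equation*}
\E X_{13}^4=\kappa(a^3+b^3)+3v^2(a+b)^2,\qquad \E X_{23}^4=\E X_{56}^4=2\kappa b^3+12v^2b^2 .
\end{equation*}
All the $X_i$ have the same mean, and therefore
\begin{equation}\label{Eq:Second}
\E X_{34}^2=\E X_{56}^2=2vb,\qquad \E[X_1^2-X_2^2]=v(a-b).
\end{equation}
By independence, the first term of \eqref{Eq:q} has mean $vb(a-b)[\kappa(a^2+ab+b^2)+3v^2(a+3b)]$. Also
\begin{align*}
\E H&=(1+\lambda+\lambda^2)(\kappa b^3+6v^2b^2)-3(2\lambda^2+\lambda-1)v^2b^2\\
&=b\,[\kappa(b^2+bc+c^2)+3v^2(c+3b)].
\end{align*}
Since $H$ is independent of $(X_1,X_2)$, we subtract $v(a-b)\E H$ and obtain $vb(a-b)(a-c)[\kappa\gamma+3v^2]$, as claimed.
\end{proof}

For later use, we note that for all $\nu\ge2$ and all positive integers $s\neq\nu$,
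\begin{equation}\label{Eq:Gap}
\frac1{6\nu^4}\le(a-b)(a-c)\le1 .
\end{equation}
The upper bound holds because $a,b,c\in(0,1]$. If $s<\nu$, the product is at least $(a-b)^2\ge\nu^{-4}$. If $s>\nu$, it is smallest at $s=\nu+1$, where it equals $1/[\nu(\nu+1)^2(2\nu+1)]\ge1/(6\nu^4)$.

\section{Proof of Lemma~\ref{Lemma:Key}}

Recall that $0\le\alpha<1$ and $4-2\alpha=p$. Using $u^2(\tau^2+x^2)\le\tau^2+u^2x^2\le\tau^2+x^2$ in \eqref{Eq:F}, together with $\int_0^16u^{p-3}(1-u)\,du\le6/(p-2)$, we get
\begin{equation}\label{Eq:Fbounds}
\frac{x^4}{(\tau^2+x^2)^\alpha}\le F_\tau(x)\le\frac6{p-2}\,\frac{x^4}{(\tau^2+x^2)^\alpha}\le\frac{6|x|^p}{p-2}.
\end{equation}
Differentiating \eqref{Eq:F} also gives $0\le xF_\tau'(x)\le4F_\tau(x)$.

Let $G$ be centered, with variance $v$ and $\E|G|^p<\infty$. For $\tau>0$ put
\begin{equation*}
\mu=\tau^{p-4},\qquad f_\tau=\E\frac{G^4}{(\tau^2+G^2)^\alpha},\qquad M_\tau=f_\tau+\mu v^2,\qquad e_\tau=\mu v\,\E\frac{G^4}{\tau^2+G^2}.
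\end{equation*}
The quantity $M_\tau$ will measure the main term and $e_\tau$ the error. They satisfy
\begin{equation}\label{Eq:Three}
e_\tau\le\mu v^2,\qquad e_\tau\le\frac{v}{\tau^2}f_\tau,\qquad f_\tau\ge\mu v^2-2e_\tau .
\end{equation}
The first inequality is immediate. The second follows from $f_\tau=\mu\,\E[G^4(1+G^2/\tau^2)^{-\alpha}]$ and $\alpha\le1$. For the third, $\alpha\le2$ and Jensen's inequality give
\begin{equation*}
f_\tau\ge\mu\Big(\E\frac{G^2}{1+G^2/\tau^2}\Big)^2=\mu\Big(v-\E\frac{G^4}{\tau^2+G^2}\Big)^2\ge\mu v^2-2e_\tau .
\end{equation*}
The following expansion takes the place of the additivity of cumulants.

\begin{lemma}\label{Lemma:Expansion}
Let $G_i$ be finitely many independent copies of $G$, and let $w_i$ be real numbers with $|w_i|\le1$ and $\sum_i|w_i|\le2$. Then, with $C_0=7344$,
\begin{equation*}
\bigg|\,\E F_\tau\Big(\sum_iw_iG_i\Big)-\sum_i\E F_\tau(w_iG)-3\mu v^2\Big[\Big(\sum_iw_i^2\Big)^2-\sum_iw_i^4\Big]\bigg|\le C_0e_\tau .
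\end{equation*}
\end{lemma}

\begin{proof}
We have $F_\tau(x)=\tau^pF_1(x/\tau)$. After replacing $G$ by $G/\tau$, we may assume that $\tau=\mu=1$. Write $F=F_1$ and
\begin{equation*}
\omega(x)=\frac{x^2}{1+x^2},\qquad \psi(x)=x^2\omega(x)=x^2-1+\int_0^\infty e^{-t}\cos(tx)\,dt ,
\end{equation*}
so that $e_1=v\,\E\psi(G)$. The function $\psi$ is convex, because $\psi''(x)=\int_0^\infty t^2e^{-t}(1-\cos tx)\,dt\ge0$. Moreover,
\begin{equation*}
0\le24-\psi^{(4)}(x)=\int_0^\infty t^4e^{-t}(1-\cos tx)\,dt\le\min\{48,\,360x^2\}\le408\,\omega(x).
\end{equation*}
Euler's beta integral gives $(1+y)^{-\alpha}=\E[(1+Vy)^{-1}]$ for $y\ge0$, where $V$ has the $\mathrm{Beta}(\alpha,1-\alpha)$ law, or $V=0$ if $\alpha=0$. Hence $F(x)=\E[x^4/(1+W^2x^2)]$ for a random variable $W\in[0,1]$. The integrand has the bounded fourth derivative $\psi^{(4)}(Wx)$, and its lower derivatives vanish at $0$. Thus $F^{(4)}(x)=\E\psi^{(4)}(Wx)$, and
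\begin{equation}\label{Eq:Fourth}
|F^{(4)}(x)-24|\le408\,\omega(x).
\end{equation}

Since $F(0)=F'(0)=F''(0)=0$, Taylor's formula, applied once in each variable, yields
\begin{equation*}
F(A+B)-F(A)-F(B)-BF'(A)-AF'(B)=A^2B^2\int_0^1\!\!\int_0^1(1-u)(1-u')F^{(4)}(uA+u'B)\,du\,du' .
\end{equation*}
Let $A$ and $B$ be independent and centered, with finite $p$th moments. Every term is integrable by \eqref{Eq:Fbounds} and the bound on $F'$, and the two terms containing $F'$ have mean zero. The map $y\mapsto y/(1+y)$ is increasing and subadditive on $[0,\infty)$, so $\omega(uA+u'B)\le2\omega(A)+2\omega(B)$. By \eqref{Eq:Fourth},
\begin{equation}\label{Eq:TwoTerm}
\big|\E F(A+B)-\E F(A)-\E F(B)-6\,\E A^2\,\E B^2\big|\le204\,\big(\E\psi(A)\,\E B^2+\E A^2\,\E\psi(B)\big).
\end{equation}

Take $A=\sum_{i<j}w_iG_i$ and $B=w_jG_j$. Then $A$ is a convex combination of $0$ and the variables $\pm2G_i$, so $\E\psi(A)\le\E\psi(2G)\le16\,\E\psi(G)$. Also $\E A^2\le2v$ and $\E\psi(B)\le w_j^2\,\E\psi(G)$. The right side of \eqref{Eq:TwoTerm} is therefore at most $204\cdot18\,w_j^2e_1$. Summing over $j$ and using $\sum_jw_j^2\le2$ proves the lemma.
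\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lemma:Key}]
We have $\tau^p\mu=\tau^{2p-4}$ with $0<2p-4\le p$. By \eqref{Eq:Fbounds}, $|Q|$ is at most a constant times
\begin{equation*}
|X_{78}|^pX_{56}^2\big(|X_{13}|^p+|X_{23}|^p\big)+(X_1^2+X_2^2)\big(|X_{78}|^p|X_{56}|^p+|X_{78}|^{2p-4}X_{34}^2X_{56}^2\big).
\end{equation*}
Each product has independent integrable factors, so $Q$ is integrable. If $s=\nu$, exchanging $X_1$ and $X_2$ preserves the joint law and reverses the sign of $Q$. Hence $\E Q=0$.

Now let $s\neq\nu$. The case $v=0$ is trivial, so let $v>0$. The factor $X_1^2-X_2^2$ enters $\E Q$ only through its mean \eqref{Eq:Second}, and all other factors depend on differences. We may therefore assume that $G$ is centered.

\textit{Step 1: the mean at a fixed scale.} Fix $\tau>0$ and write $q=q_{F_\tau,\mu}$. For $0<x\le1$, define
\begin{equation*}
\Psi(x)=\frac{\E F_\tau(xG)}{x},\qquad \Gamma(x)=\Psi(x)+3\mu v^2(x^2-x^3).
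\end{equation*}
By Lemma~\ref{Lemma:Expansion}, each relation $\approx$ below holds with absolute error at most $C_0e_\tau$:
\begin{align}
\E F_\tau(X_{13})&\approx\Gamma(a)+\Gamma(b)+6\mu v^2ab,\nonumber\\
\E F_\tau(X_{23})=\E F_\tau(X_{56})&\approx2\Gamma(b)+6\mu v^2b^2,\label{Eq:Peer}\\
\E F_\tau(\lambda X_{56})&\approx2\lambda\Gamma(c)+6\mu v^2b^2\lambda^3(2\lambda-1).\nonumber
\end{align}
The first term of \eqref{Eq:q} thus has mean $vb(a-b)\big(\Gamma[a,b]+6\mu v^2b\big)$, up to an error of at most $2bvC_0e_\tau$. Next, $b-c=b(1-\lambda)$ and $1-\lambda^2(2\lambda-1)=(1-\lambda)(1+\lambda+2\lambda^2)$. So $\E H$ equals
\begin{equation*}
b\,\Gamma[b,c]+3\mu v^2b^2(1+\lambda+2\lambda^2)-3\mu v^2b^2(2\lambda^2+\lambda-1)=b\,\big(\Gamma[b,c]+6\mu v^2b\big),
\end{equation*}
up to an error of at most
\begin{equation*}
\frac{1+1/\lambda}{2(1-\lambda)}\,C_0e_\tau=\frac{(2\nu+1)(4\nu+1)}{4\nu}\,C_0e_\tau\le2.4\,\nu C_0e_\tau .
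\end{equation*}
Subtracting $v(a-b)\E H$ and using $|a-b|\le1$, we find
\begin{equation}\label{Eq:Step1}
\E q\ge vb\,(a-b)(a-c)\,\Gamma[a,b,c]-3\nu C_0v\,e_\tau .
\end{equation}

\textit{Step 2: curvature.} A change of variable in \eqref{Eq:F} gives $F_\tau(x)/x=\int_0^x6y(x-y)(\tau^2+y^2)^{-\alpha}\,dy$. Hence, for real $g$ and $0<x\le1$, the function $F_\tau(xg)/x$ is nondecreasing in $x$ and
\begin{equation*}
\frac{d^2}{dx^2}\,\frac{F_\tau(xg)}{x}=\frac{6xg^4}{(\tau^2+x^2g^2)^\alpha}\ge\frac{6xg^4}{(\tau^2+g^2)^\alpha}.
\end{equation*}
It follows that $\Psi$ is nondecreasing and that $\Psi(x)-f_\tau x^3$ is convex on $(0,1]$. The second divided differences of $x^2$ and $x^3$ at $a,b,c$ are $1$ and $\gamma$. Therefore
\begin{align*}
\Gamma[a,b,c]&\ge\gamma f_\tau+3(1-\gamma)\mu v^2
=\frac b9M_\tau+\Big(\gamma-\frac b9\Big)f_\tau+\Big(3-3\gamma-\frac b9\Big)\mu v^2\\
&\ge\frac b9M_\tau+\Big(3-2\gamma-\frac{2b}9\Big)\mu v^2-2\gamma e_\tau\ \ge\ \frac b9M_\tau-3e_\tau .
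\end{align*}
The second inequality uses the last bound in \eqref{Eq:Three}. The third uses $\nu\ge4$, which gives $\gamma\le1+\frac14+\frac29=\frac{53}{36}$ and $\frac{2b}9\le\frac1{18}$. Combining this with \eqref{Eq:Gap} and \eqref{Eq:Step1}, we obtain
\begin{equation}\label{Eq:Step2}
\E q\ge v\Big(\frac{M_\tau}{54\nu^6}-(3\nu C_0+1)e_\tau\Big)\ge\frac{v}{54\nu^6}\,(M_\tau-Ne_\tau),\qquad N=2\cdot10^6\,\nu^7 .
\end{equation}

\textit{Step 3: averaging over the scale.} Let $\tau=C|X_{78}|$, which is independent of $X_1,\dots,X_6$. Any expression with a factor $\tau^p$ is read as zero when $\tau=0$. If $\tau^2\ge2Nv$, the second bound in \eqref{Eq:Three} gives $Ne_\tau\le M_\tau/2$. Otherwise the first bound gives
\begin{equation*}
N\tau^pe_\tau\le N\tau^{2p-4}v^2\le N(2Nv)^{p-2}v^2\le4N^3v^p .
\end{equation*}
Multiplying \eqref{Eq:Step2} by $\tau^p$ and averaging, we conclude that
\begin{equation}\label{Eq:Step3}
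\E Q\ge\frac v{54\nu^6}\Big(\frac12\,\E[\tau^pM_\tau]-4N^3v^p\Big).
\end{equation}

\textit{Step 4: the main term dominates.} For fixed $\tau>0$, monotonicity and \eqref{Eq:Fbounds} give $\Psi(b)\le\Psi(1)\le6f_\tau/(p-2)$. By \eqref{Eq:Peer}, \eqref{Eq:Three} and $p-2\le2$,
\begin{equation}\label{Eq:Upper}
\E[F_\tau(X_{56})\mid\tau]\le\frac{12}{p-2}f_\tau+(12b^2+C_0)\mu v^2\le\frac{2\cdot10^4}{p-2}\,M_\tau .
\end{equation}
On the event $|X_{56}|\ge|X_{78}|>0$ we have $\tau^2+X_{56}^2\le2C^2X_{56}^2$. There, \eqref{Eq:Fbounds} yields
\begin{equation*}
\tau^pF_\tau(X_{56})\ge\tfrac12\,C^{2p-4}\,|X_{56}|^p|X_{78}|^p .
\end{equation*}
Since $X_{56}$ and $X_{78}$ are i.i.d., this event carries at least half of the expectation of $|X_{56}|^p|X_{78}|^p$. Thus
\begin{equation*}
\E[\tau^pF_\tau(X_{56})]\ge\tfrac14\,C^{2p-4}\big(\E|X_{56}|^p\big)^2\ge\tfrac14\,C^{2p-4}(2vb)^p\ge C^{2p-4}\nu^{-4}v^p .
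\end{equation*}
With \eqref{Eq:Upper} and $(p-2)C^{2p-4}=(10\nu)^{25}$, this gives $\E[\tau^pM_\tau]\ge5\cdot10^{20}\nu^{21}v^p$. Finally, $4N^3=3.2\cdot10^{19}\nu^{21}$, so \eqref{Eq:Step3} implies $\E Q\ge v^{p+1}$.
\end{proof}

\section{Proof of Theorem~\ref{Thm:Main} and Corollary~\ref{Cor}}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
By construction $Q_{kj}=-Q_{jk}$ and $\shat_{kj}=\shat_{jk}$. The penalties in \eqref{Eq:Reward} cancel in pairs, and so $\sum_kR_k=Kh(\nu)$.

Let agent $k$ use $s\ge1$ samples while the others use $\nu$. Fix $j\neq k$ and put $Y=(\epsilon+\shat_{kj}^2)^{-p-1}$. The variables $Y$ and $Q_{kj}$ depend on disjoint sets of agents, so they are independent, and the law of $Y$ does not depend on $s$. The variable $Y$ is bounded in case (a) and integrable by hypothesis in case (b). In both cases $\sigma>0$, $\epsilon\le\sigma^2$ and $\E\shat_{kj}^2\le\sigma^2$. By Jensen's inequality,
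\begin{equation*}
(2\sigma^2)^{-p-1}\le\E Y<\infty .
\end{equation*}
Let $\sigma_l^2$ be the variance of the $l$th coordinate of $\gbf$, and apply Lemma~\ref{Lemma:Key} to each coordinate. It shows that $Q_{kj}$ is integrable, with mean zero when $s=\nu$. Hence $r_k(\nu)=h(\nu)$. When $s\neq\nu$, the lemma and the power mean inequality give
\begin{equation*}
\E Q_{kj}\ge d^{\,p}\sum_{l=1}^d(\sigma_l^2)^{p+1}\ge(\sigma^2)^{p+1}.
\end{equation*}
Then $\E[YQ_{kj}]\ge2^{-p-1}$ for each $j$, and so $r_k(s)\le0$. Since also $r_k(0)=0$, this proves \eqref{Eq:Forcing}. Cooperation yields utility $0$, and any other choice $s$ yields at most $-h(s)\le0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor}]
Consider the bracket in Lemma~\ref{Lemma:Quartic}. If $\nu\ge4$, it is at least $(3-2\gamma)v^2\ge v^2/18$. If $\nu\in\{2,3\}$ and $m_4\ge\frac32v^2$, then $\gamma\le\frac{19}{10}$ and it is at least $(3-\frac32\gamma)v^2\ge v^2/18$. By \eqref{Eq:Gap}, the statistic $108\nu^5q_{x^4,1}$ has mean at least $v^3$ for $s\neq\nu$. It has mean zero for $s=\nu$ and is antisymmetric in $(x_1,x_2)$. The preceding proof now applies with $2$ in place of $p$ and with two agents fewer.
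\end{proof}

\section{Proof of Theorem~\ref{Thm:Var}}

Let $z(v)=(v_1+v_0-2v)/(v_1-v_0)$. This maps $[v_0,v_1]$ onto $[-1,1]$, and $z(0)>1$ is the argument in \eqref{Eq:J}. We use two classical facts \cite{Rivlin90}. First, $|T_j|\le1$ on $[-1,1]$. Second, a real polynomial $\phi$ of degree at most $j$ with $|\phi|\le1$ on $[-1,1]$ satisfies $|\phi(z)|\le T_j(z)$ for every $z>1$.

\begin{proof}[Proof of part (a)]
The polynomial
\begin{equation*}
\beta(v)=\frac{\beta_++\beta_-}2\Big(1-\frac{T_J(z(v))}{T_J(z(0))}\Big)=\sum_{i=1}^J\beta_iv^i
\end{equation*}
has no constant term. By \eqref{Eq:J}, it maps $[v_0,v_1]$ into $[\beta_-,\beta_+]$. For each unordered pair $\{k,j\}$, choose $J-1$ disjoint pairs $I_1,\dots,I_{J-1}$ of other agents, which is possible because $K\ge2J$. When all agents participate, pay
\begin{equation*}
R_k=h(\nu)+\frac1{K-1}\sum_{j\neq k}\big(\|\xbf_j\|^2-\|\xbf_k\|^2\big)B_{kj},\qquad B_{kj}=\sum_{i=1}^J\beta_i\prod_{l=1}^{i-1}\shat_{I_l}^2 .
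\end{equation*}
Otherwise pay nothing. Since $B_{kj}=B_{jk}$, the displayed rewards sum to $Kh(\nu)$. By independence, for $s\ge1$,
\begin{equation*}
r_k(s)-h(s)=h(\nu)-h(s)+\beta(\sigma^2)\Big(\frac1\nu-\frac1s\Big).
\end{equation*}
The right side is concave in $s>0$ and vanishes at $\nu$. It is nonpositive at $\nu-1$ because $\beta(\sigma^2)\ge\beta_-$, and at $\nu+1$ because $\beta(\sigma^2)\le\beta_+$. By concavity it is nonpositive at every positive integer. Abstaining gives zero, so both properties hold.
\end{proof}

\begin{proof}[Proof of part (b)]
Suppose that a mechanism has a cooperative equilibrium at every $P$ with variance in $[v_0,v_1]$. We show that $K\ge J$. By considering laws on a coordinate axis, we may take $d=1$. For $\mathbf x\in[0,\infty)^K$, let $\pi(\mathbf x)=\prod_{i:x_i\neq0}x_i^2$.

\textit{Step 1: a growth bound.} We claim that there is $B\ge1$ such that
\begin{equation}\label{Eq:Growth}
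|R_1(\mathbf x)|\le B\,\pi(\mathbf x)\qquad\text{for all }\mathbf x\in\big(\{0\}\cup[B,\infty)\big)^K .
\end{equation}
Suppose not. Using the failure of \eqref{Eq:Growth} for larger and larger $B$, choose distinct nonzero points $\mathbf x^{(m)}\in(\{0\}\cup[1,\infty))^K$, $m\ge1$, with $|R_1(\mathbf x^{(m)})|\ge2^{mK}\pi(\mathbf x^{(m)})$. Fix $0<\delta\le1/(4K)$ with $\delta K\nu^2<v_0$.

Build a law $P$ as follows. For each nonzero coordinate $x_i^{(m)}$, add mass $\delta2^{-m}/(x_i^{(m)})^2$ at the point $\nu x_i^{(m)}$. These atoms have total mass at most $1/4$ and contribute less than $v_0$ to the second moment. Add mass $1/4$ at each of $\pm y$, and put the remaining mass, which is at least $1/4$, at $0$. The variance is continuous in $y$, is below $v_0$ at $y=0$, and tends to infinity with $y$. Choose $y$ so that it equals $v_0$.

A cooperative agent sends $0$ if all his samples are $0$. He sends $x_i^{(m)}$ if his first sample is $\nu x_i^{(m)}$ and the rest are $0$. So the vector of reports equals $\mathbf x^{(m)}$ with probability at least $(4^{-\nu}\delta2^{-m})^K/\pi(\mathbf x^{(m)})$. Each $m$ then contributes at least $(4^{-\nu}\delta)^K$ to $\E|R_1|$. This contradicts the finiteness of $r_1(\nu)$ and proves \eqref{Eq:Growth}.

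\textit{Step 2: laws at which the reward is nearly linear in $1/s$.} Fix $v\in(v_0,v_1)$ and let $\Lambda\to\infty$. Let $\mathcal U_\Lambda$ be the probability law with density $1/(y\ln\Lambda)$ on $[\Lambda,\Lambda^2]$. Let $G$ have density $v/(y^3\ln\Lambda)$ on $[\Lambda,\Lambda^2]$, with its remaining mass at $0$. Then
\begin{equation*}
\E G^2=v,\qquad 0\le\E G\le v/\Lambda,\qquad \eta:=\Prob(G\neq0)\le v/\Lambda^2 .
\end{equation*}
For large $\Lambda$, the variance of $G$ lies in $[v_0,v_1]$ and every nonzero report is at least $\Lambda/n\ge B$.

Let $X$ be an average of $s\le n$ copies of $G$, so that $\Prob(X=0)\to1$. Consider the measure $x^2\,\Prob(X\in dx)$, whose total mass is $\E X^2=v/s+o(1)$. The event that exactly one sample is nonzero contributes $(1-\eta)^{s-1}v/s$ times the image of $\mathcal U_\Lambda$ under $y\mapsto y/s$. All other events therefore contribute mass $o(1)$. That image differs from $\mathcal U_\Lambda$ by at most $2\ln s/\ln\Lambda$ in total variation norm. Hence
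\begin{equation}\label{Eq:TV}
\Big\|x^2\,\Prob(X\in dx)-\frac vs\,\mathcal U_\Lambda(dx)\Big\|_{\mathrm{TV}}\to0 .
\end{equation}

For $A\subseteq\mathcal K$, let $g_A(\Lambda)$ be the mean of $R_1/\pi$ when the coordinates in $A$ are i.i.d.\ with law $\mathcal U_\Lambda$ and the others are zero. These numbers depend on neither $v$ nor the minibatch sizes, and $|g_A(\Lambda)|\le B$ by \eqref{Eq:Growth}. Put $s_1=s$ and $s_i=\nu$ for $i\ge2$. Split the expected reward according to the set $A$ of agents with nonzero reports. Independence, \eqref{Eq:Growth} and \eqref{Eq:TV} give
\begin{equation*}
r_1(s)=\sum_{A\subseteq\mathcal K}g_A(\Lambda)\prod_{i\in A}\frac v{s_i}+o(1).
\end{equation*}
Choose a sequence $\Lambda\to\infty$ along which every $g_A(\Lambda)$ converges. Along it, for all $v\in(v_0,v_1)$ and $1\le s\le n$,
\begin{equation*}
r_1(s)\to\zeta(v)-\frac{\beta(v)}s ,
\end{equation*}
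where $\zeta$ and $\beta$ are polynomials that do not depend on $s$. The polynomial $\beta$ collects the sets $A$ that contain agent $1$. Thus $\deg\beta\le K$ and $\beta(0)=0$.

\textit{Step 3: the degree.} The deviations to $\nu-1$ and $\nu+1$ are both available and unprofitable. In the limit, the first gives $\beta(v)\ge\beta_-$ and the second gives $\beta(v)\le\beta_+$. By continuity these bounds hold on all of $[v_0,v_1]$. The polynomial
\begin{equation*}
\frac{\beta_++\beta_--2\beta(v)}{\beta_+-\beta_-}
\end{equation*}
therefore has degree at most $K$, has absolute value at most $1$ on $[v_0,v_1]$, and equals $(\beta_++\beta_-)/(\beta_+-\beta_-)$ at $v=0$. By the extremal property of Chebyshev polynomials, this value is at most $T_K(z(0))$. The definition \eqref{Eq:J} now gives $K\ge J$.
\end{proof}

\end{document}
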